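# A short convergence proof for the extended delayed weighted gradient algorithm on strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Oviedo, Raydan and Secchin extended the delayed weighted gradient method (DWGM) to strongly convex functions $f$ of class $C^2$. Assuming that $\|\nabla f\|^2$ is also of class $C^2$, they proved global convergence, a q-linear rate for the gradient norm under a bound on the tolerances, and the absence of backtracking when the damping parameter is small. We give a short proof of all three statements. The key is to write the line search test exactly as the sign of a quadratic form in the gradient, whose matrix is positive definite at step zero. The two convergence statements then follow by continuity on one compact set, without the assumption on $\|\nabla f\|^2$. The third statement, which involves a Lipschitz constant for the gradient of $\|\nabla f\|^2$, follows from one integration and holds for a larger range of the damping parameter.

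*MSC:* 65K05, 90C25

*Keywords:* Gradient methods, Strongly convex functions, Armijo rule, Linear convergence

## 1. Introduction

The delayed weighted gradient method (DWGM) was designed by Oviedo [1] for the quadratic function

$$f(x)=\tfrac12x^\top Ax-b^\top x, \tag{1.1}$$

with $A$ symmetric and positive definite (SPD). Each iteration minimizes the gradient norm twice: along the negative gradient, and then along the line joining the resulting point to the previous iterate. Andreani and Raydan [2] proved its finite termination.

Andreani, Oviedo, Raydan and Secchin [3] extended the method to strongly convex functions by adding an Armijo search on the merit function $r=\frac12\|\nabla f\|^2$ and a safeguard on the second step. Their main result [3, Theorem 2.2] assumes that both $f$ and $r$ are of class $C^2$. Their proof, the only one we know, confines the iterates to a compact set, bounds the steps from above, and builds a second compact set for the trial points. It then takes a Lipschitz constant of $\nabla r$ on that set, bounds the steps from below through the descent lemma, and sums a series. A further use of the descent lemma shows when backtracking is unnecessary.

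In this note, the convergence statements come from one identity, (2.4) below. Continuity alone might seem too weak to give a uniform step, because both sides of the Armijo test vanish at the minimizer. The identity factors the gradient out of the test and leaves a matrix that, at step zero, is positive definite everywhere, *including at the minimizer*. As a result, convergence needs no second compact set, Lipschitz constant, descent lemma or series, and no second derivatives of $r$. A Lipschitz constant is used only for the statement on backtracking, whose formulation contains one.

The tools are classical. Writing a difference of gradients through an averaged Hessian is a standard way to study gradient steps; see Polyak [4, Section 1.4]. Continuity and compactness replace Lipschitz bounds in the analysis of the usual Armijo rule in [5, Proposition 1.2.1] and in [6], where they give uniform steps on compact sets without critical points. Armijo searches on $\|\nabla f\|^2$ are analyzed in [7] under a Hölder-type condition on $\nabla r$. Our treatment of backtracking uses the descent-lemma computation of [3], combined with the familiar device of stopping at the first failure of the test.

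Section 2 recalls the algorithm and contains all the proofs, none of which relies on a result of [3]. Section 3 gives some closing comments.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\succeq$ for the positive semidefinite order.

## 2. The extended DWGM for strongly convex functions

Throughout, the problem is to minimize a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$. Put $g=\nabla f$, $H=\nabla^2f$, $g_k=g(x_k)$ and $H_k=H(x_k)$. If $f$ is $\sigma$-strongly convex, with $\sigma>0$, it has a unique minimizer $x^*$, and

$$H(x)\succeq\sigma I,\qquad \|g(x)-g(y)\|\ge\sigma\|x-y\|\qquad\text{for all }x,y. \tag{2.1}$$

We call a step $s\geq0$ *admissible at $x$* if it passes the Armijo test

$$\|g(x-sg(x))\|^2\le\|g(x)\|^2-\gamma s\,g(x)^\top H(x)g(x), \tag{2.2}$$

where $\gamma\in(0,1)$ is fixed. Algorithm 1 is the method of [3], with the product $t\alpha_k$ of that paper denoted by $s_k$. The tolerances $\epsilon_k$ are summable in [3]; we only need them to tend to zero.

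---

**Algorithm 1** Extended DWGM [3].

**Require:** $x_{-1}=x_0\in\mathbb R^n$; $t>0$; $\gamma,\delta\in(0,1)$; $\epsilon_k\ge0$ with $\epsilon_k\to0$.

For $k=0,1,\dots$, as long as $g_k\ne0$:

1. Set $w_k=H_kg_k$ and $\alpha_k^{\rm MG}=g_k^\top w_k/\|w_k\|^2$.
2. Let $s_k$ be the first of $t\alpha_k^{\rm MG},\ \delta t\alpha_k^{\rm MG},\ \delta^2t\alpha_k^{\rm MG},\dots$ that is admissible at $x_k$.
3. Set $z_k=x_k-s_kg_k$, $r_k=g(z_k)$ and $d_k=\gamma s_k\,g_k^\top w_k$.
4. Set $y_k=r_k-g_{k-1}$, $\beta_k=-g_{k-1}^\top y_k/\|y_k\|^2$ and $x_{k+1}=x_{k-1}+\beta_k(z_k-x_{k-1})$.
5. If $\|g(x_{k+1})\|^2>\|r_k\|^2+\min\{\epsilon_k,d_k\}$, replace $x_{k+1}$ by $z_k$.

---

### 2.1. Convergence analysis of Algorithm 1

The merit function $r=\frac12\|g\|^2$ has the continuous gradient $\nabla r=Hg$. The hypotheses of [3] are:

**H1** $\sigma$-strong convexity of $f$;

**H2** $r\in C^2(\mathbb R^n)$.

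By the fundamental theorem of calculus,

$$g(x-sg(x))=\big(I-sB(x,s)\big)g(x),\qquad B(x,s):=\int_0^1H\big(x-\tau sg(x)\big)\,d\tau. \tag{2.3}$$

Define the symmetric matrix $Q(x,s):=2B(x,s)-sB(x,s)^2-\gamma H(x)$. Taking squared norms in (2.3), with $g$ and $H$ evaluated at $x$, gives

$$\|g\|^2-\gamma s\,g^\top Hg-\|\nabla f(x-sg)\|^2=s\,g^\top Q(x,s)\,g. \tag{2.4}$$

Thus $s$ is admissible at $x$ whenever $Q(x,s)\succeq0$. Moreover, $Q$ is continuous in $(x,s)$ and, under H1,

$$Q(x,0)=(2-\gamma)H(x)\succeq\sigma I. \tag{2.5}$$

We first check that the iteration can be carried out.

**Theorem 2.1.** *Under H1, every operation in Algorithm 1 is well defined, and*

$$\|g_{k+1}\|^2\le\|g_k\|^2-d_k+\min\{\epsilon_k,d_k\}\le\|g_k\|^2. \tag{2.6}$$

**Proof.** Suppose that $0<\|g_k\|\le\|g_{k-1}\|$, as is the case for $k=0$ unless the method stops at once. Then $g_k^\top w_k>0$, so $\alpha_k^{\rm MG}>0$. By (2.5) and continuity, all small steps are admissible at $x_k$, so row 2 terminates and $d_k>0$. Hence $\|r_k\|^2\le\|g_k\|^2-d_k<\|g_{k-1}\|^2$, and $y_k\ne0$. Either outcome of row 5 gives (2.6), which continues the induction. □

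If some $g_k$ vanishes, the method stops at $x^*$. We therefore state the remaining results for an infinite sequence of iterates. By (2.6), all of them lie in

$$K:=\{x\in\mathbb R^n:\ \|g(x)\|\le\|g_0\|\}.$$

This closed set is compact, since (2.1) gives $\sigma\|x-x_0\|\le2\|g_0\|$ on $K$.

**Lemma 2.1.** *Under H1, $\nu:=\inf_ks_k$ is positive.*

**Proof.** The map $Q$ is uniformly continuous on $K\times[0,1]$. By (2.5), there is $\bar s>0$ such that $Q\succeq0$ on $K\times[0,\bar s]$, so only steps larger than $\bar s$ can be rejected. With $M:=\max_K\|H\|$ we have $H_k^2\preceq MH_k$, so the first trial step is at least $t/M$. Either that step is accepted or $s_k/\delta$ was rejected. Therefore $s_k\ge\min\{t/M,\delta\bar s\}$. □

We can now prove the main result.

**Theorem 2.2.** *Under H1, the iterates of Algorithm 1 have the following properties.*

*(i) $\|g_k\|\to0$ and $x_k\to x^*$.*

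*(ii) If $\epsilon_k\le c\,d_k$ for some $c\in(0,1)$ and all $k$, then $\|g_k\|\to0$ at least q-linearly:*

$$\|g_{k+1}\|^2\le\big(1-(1-c)\gamma\sigma\nu\big)\|g_k\|^2\qquad\text{for all }k.$$

*(iii) If H2 also holds, there is $L>0$, depending only on $f$ and $x_0$, such that*

$$\|\nabla r(y)-\nabla r(x_k)\|\le L\|y-x_k\|\qquad\text{for all }y\in K\text{ and all }k. \tag{2.7}$$

*If $L>0$ is any constant satisfying (2.7) and $t\le(2-\gamma)\sigma^2/L$, then no backtracking occurs, that is, $s_k=t\alpha_k^{\rm MG}$ for all $k$.*

**Proof.** By (2.1), Lemma 2.1 and (2.6),

$$\gamma\sigma\nu\|g_k\|^2\le d_k\le\|g_k\|^2-\|g_{k+1}\|^2+\epsilon_k. \tag{2.8}$$

The sequence $\{\|g_k\|^2\}$ is nonincreasing, hence convergent, so the right-hand side tends to zero. Together with $\sigma\|x_k-x^*\|\le\|g_k\|$, this proves (i).

If $\epsilon_k\le cd_k$, then (2.8) gives $\|g_k\|^2-\|g_{k+1}\|^2\ge(1-c)d_k\ge(1-c)\gamma\sigma\nu\|g_k\|^2$, which is (ii).

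For (iii), H2 makes $\nabla r$ Lipschitz on a closed ball containing $K$, which provides $L$. Now take any $L$ satisfying (2.7) and fix $k$. If every step is admissible at $x_k$, there is nothing to prove. Otherwise, let $s$ be the infimum of the inadmissible steps, which is positive by (2.5). By continuity, all steps in $[0,s]$ are admissible and (2.2) is an equality at $s$. In particular, $x_k-\tau g_k\in K$ for $0\le\tau\le s$. Using (2.7) and $\nabla r(x_k)=w_k$, we get

$$\gamma s\,g_k^\top w_k=2\int_0^sg_k^\top\nabla r(x_k-\tau g_k)\,d\tau\ \ge\ 2s\,g_k^\top w_k-Ls^2\|g_k\|^2.$$

Since $g_k^\top w_k\ge\sigma\|g_k\|^2$, it follows that $s\ge(2-\gamma)\sigma/L$. Finally, $H_k^2\succeq\sigma H_k$ gives $t\alpha_k^{\rm MG}\le t/\sigma\le(2-\gamma)\sigma/L\le s$, so the first trial step is admissible. □

**Remark 2.1.** Theorem 2.2 contains all of [3, Theorem 2.2]. Items (i) and (ii) give the same conclusions under fewer hypotheses. Item (iii) is stated in [3] for $t\le\sigma^2/L_r$. The constant $L_r$ is chosen there to satisfy (2.7) with $y$ ranging over a sublevel set of $\|\nabla f\|$ that contains $K$. We may thus take $L=L_r$, and the statement follows because $2-\gamma>1$.

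The explicit rate in the proof of [3] is also retained. For any $t>0$, the proof of (iii) shows that all steps up to $(2-\gamma)\sigma/L$ are admissible. Hence, for any upper bound $M$ on the norms $\|H_k\|$,

$$\nu\ge\min\Big\{\frac tM,\ \frac{\delta(2-\gamma)\sigma}{L}\Big\}.$$

This is the lower bound of [3, Lemma 2.1], with $1/M$ in place of $\sigma/M^2\le 1/M$.

**Remark 2.2.** Dropping H2 enlarges the class of functions covered by (i) and (ii). On $\mathbb R$, the function $f(x)=\frac12x^2+|x-1|^{5/2}$ is of class $C^2$ and satisfies H1. However, $r'(1+h)-r'(1)=\frac{15}{4}|h|^{1/2}+O(|h|)$, so $r'$ is not even locally Lipschitz.

We finish with the quadratic case, in which (2.4) decides exactly when backtracking occurs.

**Theorem 2.3.** *For the function (1.1) with $A$ SPD, the first trial step of an iteration is admissible if and only if $t\le2-\gamma$. Consequently, the factor $2-\gamma$ in Theorem 2.2(iii) cannot be increased in general.*

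**Proof.** Here $B=H=A$. For $s=t\alpha_k^{\rm MG}$ we have $s\,g_k^\top A^2g_k=t\,g_k^\top Ag_k$, so

$$g_k^\top Q(x_k,s)g_k=(2-\gamma-t)\,g_k^\top Ag_k.$$

The first claim follows from (2.4). For the second, take $A=\sigma I$, for which (2.7) holds with $L=\sigma^2$. □

## 3. Conclusions and future work

For strongly convex functions of class $C^2$, the convergence of the extended DWGM rests on two facts: the gradient norm never increases, and the matrix $Q$ governing the line search is positive definite at step zero. They give global convergence whenever $\epsilon_k\to0$, and a q-linear rate for the gradient norm when $\epsilon_k\le cd_k$ with $c<1$. Additional smoothness serves only to make the admissible steps explicit.

Like the analysis in [3], ours uses the delayed step only through the safeguard in row 5. It therefore does not account for the acceleration observed in the experiments of [3]. A rate for nonquadratic functions that reflects the choice of $\beta_k$ would be a natural next goal.

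## References

[1] H. Oviedo, A delayed weighted gradient method for strictly convex quadratic minimization, Comput. Optim. Appl. 74 (2019) 729–746.

[2] R. Andreani, M. Raydan, Properties of the delayed weighted gradient method, Comput. Optim. Appl. 78 (2021) 167–180.

[3] R. Andreani, H. Oviedo, M. Raydan, L.D. Secchin, An extended delayed weighted gradient algorithm for solving strongly convex optimization problems, J. Comput. Appl. Math. 416 (2022) 114525.

[4] B.T. Polyak, Introduction to Optimization, Optimization Software, New York, 1987.

[5] D.P. Bertsekas, Nonlinear Programming, second ed., Athena Scientific, Belmont, Massachusetts, 1999.

[6] T.T. Truong, T.H. Nguyen, Backtracking gradient descent method for general $C^1$ functions, with applications to Deep Learning, 2018, arXiv:1808.05160.

[7] F. Roosta, Y. Liu, P. Xu, M.W. Mahoney, Newton-MR: Inexact Newton method with minimum residual sub-problem solver, 2018, arXiv:1810.00303.
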